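# Sharp Robustness Exponents for Stable Neural Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Neural Stochastic Differential Equations (Neural SDEs) are designed so that an input shift of size $\rho$ has little effect on the output law at any depth. For a Langevin-type SDE with an $L$-Lipschitz, $m$-dissipative drift and inputs with four moments, Oh, Lim and Kim (2024) bound the 2-Wasserstein distance between the outputs by a multiple of $\sqrt\rho$. Recent bounds that are linear in $\rho$ require the drift to contract every distant pair of points. We show that a linear bound is impossible under the original assumptions, and that for $L>m$ the optimal exponent of $\rho$ is exactly $(2m+L)/(2m+2L)$. More generally, we determine the best exponent valid in all dimensions for every Wasserstein order $p$ and every moment order $q>p$. The result holds at any noise level, for non-gradient and time-dependent drifts, and the exponent changes form at $q=p^2/(p-1)$. For the Linear Noise SDE, we show that the previously stated decay rate is incorrect, and we determine the exact worst-case exponent jointly in the depth and the shift.

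## 1 Introduction

Neural SDEs transform an input by running a stochastic differential equation with learned coefficients. Liu et al. (2019) observed that the noise can stabilize this transformation. Oh et al. (2024) proposed Langevin-type, Linear Noise and Geometric SDEs for irregular time series, and stated Wasserstein bounds on their response to *distribution shift*.

The drift $\gamma$ in these bounds is Lipschitz and satisfies $\langle\gamma(z),z\rangle\le -m|z|^2+b$. This condition brings each trajectory back towards the origin, but it allows two trajectories to separate on the way. An input of norm $R$ can take time $m^{-1}\log R$ to return, during which a perturbation can grow by a power of $R$. Robustness therefore depends on the expansion rate, the return rate and the tails of the input. This study determines that dependence.

Our contributions are the following. First, for the Langevin-type SDE we prove a depth-uniform bound in every $\mathcal W_p$ with an explicit Hölder exponent. It strictly improves the exponent $1/2$ of Oh et al. (2024, Theorem 3.5) under the same assumptions. Second, we construct autonomous drifts showing that the exponent is optimal. In particular, the recent contraction theorem of Lu (2026) has no analogue for this class of drifts. Third, we replace the Linear Noise bound of Oh et al. (2024, Theorem 3.6(i)), which fails already for a linear drift, with a bound that vanishes with $\rho$ and has optimal exponents.

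## 2 Related Work & Preliminaries

**Notations.** We write $\mathcal L(X)$ for the law of $X$, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $p'=p/(p-1)$, with $1'=\infty$. The distance $\mathcal W_p(\mu,\nu)$ is the infimum of $\|X-Y\|_p$ over all couplings of $\mu$ and $\nu$. Total variation distance is $d_{TV}\in[0,1]$. Positive constants $C,c$ may change from line to line.

### 2.1 Wasserstein stability methods

**Weighted couplings.** Under a Lyapunov condition, Eberle et al. (2019) prove contraction for a weighted transport cost. Oh et al. (2024) use the version of Chau et al. (2021). The cost is linear near the diagonal, so converting it to $\mathcal W_p$ gives at best $\rho^{1/p}$.

**Contraction of distant pairs.** A stronger assumption is
$$\langle\gamma(z)-\gamma(z'),z-z'\rangle\le -m|z-z'|^2\quad\text{whenever }|z-z'|\ge R_0. \tag{1}$$
Under (1), Eberle (2016) proves contraction in $\mathcal W_1$, and Luo and Wang (2016) obtain $\mathcal W_p$ bounds with exponent $1/p$. Monmarché (2023, 2026) obtains linear $\mathcal W_p$ bounds under additional conditions, such as large noise. For gradient drifts with semiconvex potential satisfying (1), Lu (2026) proves contraction in every $\mathcal W_p$ at every noise level, with dimension-free constants. His proof passes from functional inequalities for the transition laws to a gradient estimate, and then uses the duality of Kuwada (2010). Our Proposition 3.3(iii) follows the same outline, but obtains the functional inequality without (1).

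**Multiplicative noise.** The analyses of Liu et al. (2019) and Oh et al. (2024) rest on almost sure exponential stability. It is classical that almost sure rates and moment rates differ (Arnold, 1984), and Wasserstein bounds require the latter.

### 2.2 Limitations of almost sure stability

Theorem 3.6(i) of Oh et al. (2024) concerns $dz=\gamma(t,z)\,dt+\sigma z\,dW$ with an $L$-Lipschitz drift. For $\sigma^2>2L$, large $T$ and a 1-Lipschitz output map, it asserts
$$\mathcal W_1\le e^{-(\sigma^2-2L)T/2}(1+\rho).$$
Take $\gamma(z)=-mz$, so that $L=m$, and two deterministic initial states at distance $\rho$. The means at time $T$ differ by $e^{-mT}\rho$, so $\mathcal W_1\ge e^{-mT}\rho$. This contradicts the assertion when $\sigma^2>4m$. Theorem 3.6 below gives the correct rate.

## 3 Methodology

### 3.1 The Neural SDEs under study

An input $\boldsymbol x$, independent of the noise, defines $z(0)=h(\boldsymbol x)\in\mathbb R^d$, where $h$ is affine. The output at depth $T$ is $\boldsymbol y=F(z(T))$, where $F$ is $L_F$-Lipschitz. A perturbed input $\tilde{\boldsymbol x}$ defines $\tilde z$ and $\tilde{\boldsymbol y}$ in the same way.

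**Langevin-type SDE (Neural LSDE).** With $W$ a $d$-dimensional Brownian motion,
$$dz(t)=\gamma(t,z(t))\,dt+\sigma(t)\,dW(t). \tag{2}$$
The matrix $\sigma(t)$ is measurable in $t$, and $\|\sigma(t)\|,\|\sigma(t)^{-1}\|\le\Sigma$ for some finite $\Sigma$.

**Linear Noise SDE (Neural LNSDE).** With $W$ a scalar Brownian motion and $\sigma>0$ constant,
$$dz(t)=\gamma(t,z(t))\,dt+\sigma z(t)\,dW(t). \tag{3}$$
This is the form used in the stability proof of Oh et al. (2024).

### 3.2 Properties of the Neural SDEs

**Assumption 3.1.** The drift is measurable and is Lipschitz in $z$, uniformly in $t$. For some $\ell>0$ and all $t,z,z'$,
$$\langle\gamma(t,z)-\gamma(t,z'),z-z'\rangle\le\ell|z-z'|^2 .$$

**Assumption 3.2.** For some $m,b>0$ and all $t,z$, we have $\langle\gamma(t,z),z\rangle\le -m|z|^2+b$.

Let $\mathcal D(\ell,m,b)$ be the class of these drifts. Equations (2) and (3) have unique strong solutions for every drift in this class. For an $L$-Lipschitz drift one may take $\ell=L$, and necessarily $L\ge m$. Time dependence allows the drift to contain a fixed controlled path.

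The next proposition compares two deterministic initial states before and after the return time $\tau$.

**Proposition 3.3.** *Let $\gamma\in\mathcal D(\ell,m,b)$ and $1\le p<\infty$, and let $P_{s,t}$ be the transition kernels of (2). For $x,\tilde x\in\mathbb R^d$ set*
$$\varepsilon=|x-\tilde x|,\quad R=1+|x|+|\tilde x|,\quad \tau=\frac{\log R}{m},\quad D_T=\mathcal W_p\big(P_{0,T}(x,\cdot),P_{0,T}(\tilde x,\cdot)\big).$$
*There are $C,\lambda>0$ and $T_0\ge1$, depending only on $p,d,\ell,m,b,\Sigma$, such that:*

*(i) $D_T\le\min\{e^{\ell T}\varepsilon,\ C(1+Re^{-mT})\}$ for $T\ge0$;*

*(ii) $D_T\le C(1\wedge\varepsilon)^{1/p}(1+Re^{-mT})$ for $T\ge1$;*

*(iii) $D_T\le Ce^{-\lambda(T-\tau)}\varepsilon$ for $T\ge\tau+T_0$.*

The proof is in Appendix A. The prefactor in (iii) does not depend on $R$. Thus all amplification accumulated on the way back disappears, up to a constant, within a bounded time after the return.

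### 3.3 Robustness under distribution shift

For $1\le p<q<\infty$, define
$$\theta^*=1-\frac{\ell}{m\,\frac qp+\ell\,\min\{\frac qp,\,p'\}} . \tag{4}$$

**Theorem 3.4 (Sharp robustness of Neural LSDE).**

*(i) Let $\gamma\in\mathcal D(\ell,m,b)$, $\|\boldsymbol x-\tilde{\boldsymbol x}\|_p\le\rho$ and $M=(1+\mathbb E|\boldsymbol x|^q+\mathbb E|\tilde{\boldsymbol x}|^q)^{1/p}<\infty$. For all $T\ge0$,*
$$\mathcal W_p(\mathcal L(\boldsymbol y),\mathcal L(\tilde{\boldsymbol y}))\le CL_F\min\big\{M^{1-\theta^*}\rho^{\theta^*},\ Me^{-cT}\big\},$$
*where $C,c>0$ depend only on $p,q,d,\ell,m,b,\Sigma,h$.*

*(ii) For every $\theta>\theta^*$ there are a dimension $d$ and an autonomous $\gamma\in\mathcal D(\ell,m,b)$ with the following property. For $h=F=\mathrm{id}$ and $\sigma(t)=\sigma I$, with any $\sigma>0$, the ratio*
$$\mathcal W_p(\mathcal L(\boldsymbol y),\mathcal L(\tilde{\boldsymbol y}))\big/\|\boldsymbol x-\tilde{\boldsymbol x}\|_p^{\theta}$$
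*is unbounded over depths $T$ and inputs with $\mathbb E|\boldsymbol x|^q=\mathbb E|\tilde{\boldsymbol x}|^q=1$. If $q\le pp'$, one can take $d=2$. If $\ell>m$, one can take $\gamma$ to be $\ell$-Lipschitz.*

The setting of Oh et al. (2024) is $p=2$, $q=4$, which lies exactly at the transition $q=pp'$.

**Corollary 3.5.** *For Neural LSDE with $\gamma\in\mathcal D(\ell,m,b)$, let $\|\boldsymbol x-\tilde{\boldsymbol x}\|_2\le\rho$ and $\theta^*=\frac{2m+\ell}{2m+2\ell}>\frac12$. For all $T\ge0$ and $\theta\in[0,\theta^*]$,*
$$\mathcal W_1(\mathcal L(\boldsymbol y),\mathcal L(\tilde{\boldsymbol y}))\le CL_Fe^{-cT}\big(1+\mathbb E|\boldsymbol x|^2+\mathbb E|\tilde{\boldsymbol x}|^2\big)^{1/2}\rho,$$
$$\mathcal W_2(\mathcal L(\boldsymbol y),\mathcal L(\tilde{\boldsymbol y}))\le CL_Fe^{-c(1-\theta/\theta^*)T}\big(1+\mathbb E|\boldsymbol x|^4+\mathbb E|\tilde{\boldsymbol x}|^4\big)^{(1-\theta)/2}\rho^{\theta}.$$

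The first bound needs two moments instead of four. At $\theta=1/2$, the second is the earlier $\mathcal W_2$ bound, up to the values of the constants.

For the Linear Noise SDE, put $a=\sigma^2/2$ and
$$H_p(\theta)=\theta\ell+\max\big\{a\theta(p\theta-1),\ a(p-1)-(1-\theta)m\big\},\qquad 0\le\theta\le1 .$$

**Theorem 3.6 (Sharp robustness of Neural LNSDE).** *Let $1\le p<\infty$.*

*(i) Let $\gamma\in\mathcal D(\ell,m,b)$, $\|\boldsymbol x-\tilde{\boldsymbol x}\|_p\le\rho$ and $M=(1+\mathbb E|\boldsymbol x|^p+\mathbb E|\tilde{\boldsymbol x}|^p)^{1/p}<\infty$. For all $T\ge0$ and $\theta\in[0,1]$,*
$$\mathcal W_p(\mathcal L(\boldsymbol y),\mathcal L(\tilde{\boldsymbol y}))\le CL_F(1+T)^{3/2}M^{1-\theta}\rho^\theta e^{H_p(\theta)T},$$
*where $C$ depends only on $p,m,b,\sigma,h$.*

*(ii) Fix $d\ge2$ and $h=F=\mathrm{id}$. Let $\Omega_p(T,\rho)$ be the supremum of the left-hand side over $\gamma\in\mathcal D(\ell,m,b)$ and inputs with $\|\boldsymbol x\|_p,\|\tilde{\boldsymbol x}\|_p\le2$ and $\|\boldsymbol x-\tilde{\boldsymbol x}\|_p\le\rho$. For every $\xi\ge0$,*
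$$\lim_{T\to\infty}\frac1T\log\Omega_p(T,e^{-\xi T})=\min_{0\le\theta\le1}\big(H_p(\theta)-\theta\xi\big).$$
*If $\ell>m$, the limit is unchanged when the drifts are required to be $\ell$-Lipschitz.*

For $p=1$ we have $H_1(\theta)=\theta\ell-(1-\theta)\min\{a\theta,m\}$. Its minimum is negative exactly when $\sigma^2>2\ell$. It is then attained at $\theta_0=\min\{(a-\ell)/(2a),\,m/a\}$ and equals $-\lambda^*$, where
$$\lambda^*=\begin{cases}\dfrac{(\sigma^2-2\ell)^2}{8\sigma^2},&2\ell<\sigma^2\le2\ell+4m,\\[2mm] m\Big(1-\dfrac{2(\ell+m)}{\sigma^2}\Big),&\sigma^2>2\ell+4m.\end{cases}$$
Hence the noise threshold of Oh et al. (2024) is the correct one. The optimal rate, however, stays below $m$ at every noise level.

The upper bounds are proved in Appendix B and the optimality statements in Appendix C.

**Remark 3.7.** A Geometric SDE with scalar noise is an instance of (3). Theorem 3.6(i) applies to it whenever its full drift, the coordinatewise product of $z$ and the network, belongs to $\mathcal D(\ell,m,b)$.

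## 4 Comparison and Worst-Case Examples

**Results.** The table compares the bounds for an $L$-Lipschitz drift with $L>m$, omitting constants.

| Model and distance | Oh et al. (2024) | This study |
|---|---|---|
| LSDE, $\mathcal W_1$ | $\rho e^{-cT}$, four moments | $\rho e^{-cT}$, two moments |
| LSDE, $\mathcal W_2$, four moments | exponent $\frac12$ | optimal exponent $\frac{2m+L}{2m+2L}$ |
| LSDE, $\mathcal W_p$, $q$ moments | not treated | optimal exponent (4), tending to $1$ as $q\to\infty$ |
| LNSDE, $\mathcal W_1$ | factor $1+\rho$, rate refuted in Section 2.2 | $(1+T)^{3/2}\rho^{\theta_0}e^{-\lambda^*T}$, optimal $\lambda^*$ |

**Examples.** All our examples contract one axis at a rate close to $m$ and expand transversally at a rate close to $\ell$, inside a thin cone around that axis. For $q\le pp'$, it suffices to pull apart two rare inputs at a fixed distance from each other. For $q>pp'$, the two inputs are much closer than the noise scale. The drift then stretches the noise cloud into a long thin tube and winds it around a torus, so that transport must either follow the tube or jump between its turns. The winding is inspired by the helices in snowflake embeddings (Assouad, 1983).

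## 5 Conclusion

We determined the optimal depth-uniform Hölder exponents of Langevin-type Neural SDEs and the exact worst-case exponents of Linear Noise SDEs, under Lipschitz continuity and dissipativity alone. Some limitations remain. The constants in Theorem 3.4 depend on the dimension and are not optimized. For $q>pp'$, the exponent (4) is the best one valid in all dimensions, and a fixed dimension may allow a larger one. We treat shifts that enter through the initial state, and Theorem 3.6 does not cover independent multiplicative noises in different coordinates.

## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2008.
- M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
- L. Arnold. A formula connecting sample and moment stability of linear stochastic systems. *SIAM J. Appl. Math.*, 1984.
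- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- N. H. Chau, É. Moulines, M. Rásonyi, S. Sabanis, Y. Zhang. On stochastic gradient Langevin dynamics with dependent data streams: the fully nonconvex case. *SIAM J. Math. Data Sci.*, 2021.
- A. Eberle. Reflection couplings and contraction rates for diffusions. *Probab. Theory Relat. Fields*, 2016.
- A. Eberle, A. Guillin, R. Zimmer. Quantitative Harris-type theorems for diffusions and McKean–Vlasov processes. *Trans. AMS*, 2019.
- K. D. Elworthy, X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 1994.
- M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- K. Kuwada. Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.*, 2010.
- X. Liu, T. Xiao, S. Si, Q. Cao, S. Kumar, C.-J. Hsieh. Neural SDE: stabilizing Neural ODE networks with stochastic noise. arXiv:1906.02355, 2019.
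- Y. Lu. Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142, 2026.
- D. Luo, J. Wang. Exponential convergence in $L^p$-Wasserstein distance for diffusion processes without uniformly dissipative drift. *Math. Nachr.*, 2016.
- P. Monmarché. Wasserstein contraction and Poincaré inequalities for elliptic diffusions with high diffusivity. arXiv:2201.07523, version of 2023.
- P. Monmarché. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773, 2026.
- Y. Oh, D.-Y. Lim, S. Kim. Stable neural stochastic differential equations in analyzing irregular time series data. *ICLR*, 2024.
- C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
- F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Relat. Fields*, 1997.

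## Appendix A. Proofs for Section 3.2

Constants in this appendix depend only on $d,\ell,m,b,\Sigma$ and the integrability exponents.

We may assume that $\gamma$ is smooth in $z$ with bounded derivatives. Indeed, convolve it with a mollifier supported in the ball of radius $1/i$ and subtract $z/i$. If $L$ is the Lipschitz constant of $\gamma$, the result lies in $\mathcal D(\ell,m,b+L^2/(4i))$, hence in $\mathcal D(\ell,m,b+1)$ for large $i$. By Gronwall's inequality, the solutions converge in $L^p$ at each fixed time.

By Assumption 3.1, the Jacobian $J_{s,t}$ of the flow satisfies $\|J_{s,t}\|\le e^{\ell(t-s)}$. For $T\ge1$, $f\in C_c^\infty$ and $|v|=1$, the Bismut formula (Elworthy and Li, 1994), applied on $[0,1]$ to $P_{1,T}f$, gives
$$\langle\nabla P_{0,T}f(x),v\rangle=\mathbb E_x[f(z(T))I_v],\qquad I_v=\int_0^1\langle\sigma(t)^{-1}J_{0,t}v,dW(t)\rangle. \tag{5}$$
The variable $I_v$ is centered and $\mathcal F_1$-measurable, and $\|I_v\|_r\le C_r$ for every finite $r$.

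### A.1 Background estimates

**Lemma A.1.** *Let $\eta=m/(2\Sigma^2)$. For $s\le t$,*
$$P_{s,t}\big(e^{\eta|\cdot|^2}\big)(x)\le C\exp\big(2\eta e^{-2m(t-s)}|x|^2\big).$$
*In particular, $\|z(t)\|_r\le C_r(1+|x|e^{-mt})$ when $z(0)=x$.*

*Proof.* The function $\kappa(u)=2\eta/(1+e^{2m(t-u)})$ satisfies $\kappa'=2m\kappa-2\Sigma^2\kappa^2$, $\kappa(t)=\eta$ and $\int_s^t\kappa\le\eta/m$. By Itô's formula and Assumption 3.2,
$$\exp\Big(\kappa(u)|z(u)|^2-(2b+d\Sigma^2)\int_s^u\kappa\Big),\qquad s\le u\le t,$$
is a nonnegative local supermartingale. This proves the first claim. Markov's inequality then gives $\mathbb P(|z(t)|^2>2e^{-2mt}|x|^2+v)\le Ce^{-\eta v}$, which proves the second. ∎

Part (a) of the next lemma is the Harnack inequality of Wang (1997), proved by the change-of-measure coupling of Arnaudon et al. (2006). Part (b) follows Hairer and Mattingly (2011). We include the proofs to check uniformity in the starting time.

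**Lemma A.2.** *There are $C_H,C>0$ and $\vartheta\in(0,1)$ such that, for all $t\ge0$, $r>1$ and integers $k\ge0$:*

*(a) $P_{t,t+1}|f|(x)\le\big(P_{t,t+1}|f|^r(x')\big)^{1/r}\exp\big(C_H|x-x'|^2/(r-1)\big)$;*

*(b) $d_{TV}\big(P_{t,t+k}(x,\cdot),P_{t,t+k}(x',\cdot)\big)\le C\vartheta^k(1+|x|^2+|x'|^2)$.*

*Proof.* The assumptions are invariant under time shifts, so take $t=0$. Let $z'$ solve (2) from $x'$. Let $z$ start at $x$, use the same noise, and have the additional drift $-(\ell+\frac1{1-u})(z(u)-z'(u))$ at time $u<1$. Then $|z(u)-z'(u)|\le(1-u)|x-x'|$. Hence $z(1)=z'(1)$, and the additional drift is bounded by $(\ell+1)|x-x'|$.

Girsanov's theorem gives $P_{0,1}f(x)=\mathbb E[\mathcal E f(z'(1))]$. Here $\mathcal E=e^{I-\langle I\rangle/2}$, where $I$ is a stochastic integral with $\langle I\rangle\le A^2$ and $A=\Sigma(\ell+1)|x-x'|$. Since $\|\mathcal E\|_{r'}\le e^{A^2/(2(r-1))}$, Hölder's inequality proves (a). Since $\mathbb P(I\ge-2A)\ge3/4$, we also have
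$$d_{TV}\big(P_{0,1}(x,\cdot),P_{0,1}(x',\cdot)\big)\le1-\mathbb E[1\wedge\mathcal E]\le1-\tfrac34e^{-2A-A^2/2}.$$

By Itô's formula, $P_{0,1}|\cdot|^2(x)\le e^{-2m}|x|^2+K_0$ for a constant $K_0$. Put $v=|x|^2+|x'|^2$ and $v_0=4K_0/(1-e^{-2m})$. On $\{v\le v_0\}$ the total variation above is at most $1-c_0$ for some $c_0>0$.

Consider the cost $\mathbf 1_{x\ne x'}(1+\beta v)$ with $\beta=c_0/(4K_0)$. After one step of a maximal coupling, its expectation is at most
$$1-\tfrac{c_0}2+\beta e^{-2m}v\quad\text{if }v\le v_0,\qquad 1+\tfrac{1+e^{-2m}}2\beta v\quad\text{if }v>v_0 .$$
Both expressions are at most $\vartheta(1+\beta v)$ for a fixed $\vartheta<1$. Iteration proves (b). ∎

### A.2 A gradient estimate after the return time

Fix $x_0\in\mathbb R^d$ and $t_0\ge1$ with $|x_0|e^{-mt_0}\le1$, and write $\mu_t=P_{0,t}(x_0,\cdot)$. By Lemma A.1,
$$\mu_t\big(e^{\eta|\cdot|^2}\big)\le C\qquad(t\ge t_0). \tag{6}$$
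The constants below do not depend on $x_0$ or $t_0$.

**Lemma A.3.** *For every $r\in(1,\infty)$ there is an integer $k\ge1$ such that, for all $t\ge t_0$,*
$$\|P_{t,t+k}f-\mu_{t+k}(f)\|_{L^r(\mu_t)}\le\tfrac12\|f\|_{L^r(\mu_{t+k})}.$$

*Proof.* Choose $r_0>r$ with $2C_H/(r_0-1)\le\eta/2$, and suppose $\|f\|_{L^{r_0}(\mu_{t+k})}\le1$. The function $P_{t+k-1,t+k}|f|^{r_0}$ has $\mu_{t+k-1}$-integral at most $1$. By (6), a fixed ball has $\mu_{t+k-1}$-mass at least $3/4$, so this function is at most $2$ at some point of that ball. Lemma A.2(a) then shows that $g=P_{t+k-1,t+k}f$ satisfies $|g|^2\le Ce^{\eta|\cdot|^2}$.

Let $Q=P_{t,t+k-1}$. By the Cauchy–Schwarz inequality and Lemmas A.1 and A.2(b),
$$\begin{aligned}|Qg(x)-Qg(x')|&\le\big(Q|g|^2(x)+Q|g|^2(x')\big)^{1/2}\big(2d_{TV}(Q(x,\cdot),Q(x',\cdot))\big)^{1/2}\\&\le C\vartheta^{k/2}(1+|x|+|x'|)\exp\big(\eta e^{-2m(k-1)}(|x|^2+|x'|^2)\big).\end{aligned}$$
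If $r_0e^{-2m(k-1)}\le1/2$, then (6) bounds the $L^{r_0}(\mu_t\otimes\mu_t)$ norm of the last line by $C\vartheta^{k/2}$.

Since $\mu_t(Qg)=\mu_{t+k}(f)$, Jensen's inequality shows that the operator $f\mapsto P_{t,t+k}f-\mu_{t+k}(f)$ has norm at most $C\vartheta^{k/2}$ between the $L^{r_0}$ spaces. Its norm between the $L^1$ spaces is at most $2$. The Riesz–Thorin theorem gives the claim for large $k$. ∎

**Lemma A.4.** *With $r,k$ as above, for $T\ge t_0+k$ and $f\in C_c^\infty$,*
$$|\nabla P_{0,T}f(x_0)|\le C\,2^{-(T-t_0)/k}\,\|\nabla f\|_{L^r(\mu_T)}.$$

*Proof.* The Clark–Ocone formula gives
$$f(z(T))-P_{T-k,T}f(z(T-k))=\int_{T-k}^T\big\langle\mathbb E[J_{t,T}^\top\nabla f(z(T))\mid\mathcal F_t],\,\sigma(t)\,dW(t)\big\rangle .$$
The integrand has norm at most $\Sigma e^{\ell k}\,\mathbb E[|\nabla f(z(T))|\mid\mathcal F_t]$. By the Burkholder–Davis–Gundy and Doob inequalities, the integral has $L^r$ norm at most $C\|\nabla f\|_{L^r(\mu_T)}$.

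Put $\bar f=f-\mu_T(f)$. The triangle inequality and Lemma A.3 give
$$\|\bar f\|_{L^r(\mu_T)}\le C\|\nabla f\|_{L^r(\mu_T)}+\tfrac12\|\bar f\|_{L^r(\mu_T)},$$
so $\|\bar f\|_{L^r(\mu_T)}\le2C\|\nabla f\|_{L^r(\mu_T)}$.

Let $i=\lfloor(T-t_0)/k\rfloor$ and $t=T-ik\ge t_0\ge1$. In (5), replace $f$ by $\bar f$ and condition on $\mathcal F_t$. Hölder's inequality and $i$ applications of Lemma A.3 give
$$|\nabla P_{0,T}f(x_0)|\le C\|P_{t,T}\bar f\|_{L^r(\mu_t)}\le C2^{-i}\|\bar f\|_{L^r(\mu_T)}.$$
Combining the last two bounds proves the lemma. ∎

**Proof of Proposition 3.3.** (i) Synchronous coupling gives the first bound, and Lemma A.1 gives the second.

(ii) Let $x_s=x+s(\tilde x-x)$ and $\nu_s=P_{0,T}(x_s,\cdot)$ for $s\in[0,1]$. Note that $|x_s|\le R$. For $f\in C_c^\infty$ with $|f|\le1+|\cdot|^p$, formula (5) and Lemma A.1 give $|\nabla P_{0,T}f(x_s)|\le C(1+Re^{-mT})^p$. Integrating in $s$ and taking the supremum over $f$ yields
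$$\int(1+|z|^p)\,d|\nu_0-\nu_1|\le C\varepsilon(1+Re^{-mT})^p .$$
A maximal coupling gives $D_T^p\le2^{p-1}\int|z|^p\,d|\nu_0-\nu_1|$. This proves (ii) for $\varepsilon\le1$, and (i) covers $\varepsilon>1$.

(iii) Since $\mathcal W_1\le\mathcal W_2$, assume $p>1$. Apply Lemma A.4 at each $x_s$, with $r=p'$ and $t_0=\tau+1$, and put $T_0=k+1$ and $\lambda=(\log2)/k$. For $\psi\in C_c^\infty((0,1)\times\mathbb R^d)$, the derivative of $s\mapsto\nu_s(\psi(s,\cdot))$ integrates to zero. Therefore
$$\Big|\iint\partial_s\psi\,d\nu_s\,ds\Big|\le A\Big(\iint|\nabla\psi|^{p'}d\nu_s\,ds\Big)^{1/p'},\qquad A=Ce^{-\lambda(T-\tau)}\varepsilon .$$
By the Hahn–Banach theorem, there is a vector field $v$ of norm at most $A$ in $L^p(d\nu_s\,ds)$ such that $\partial_s\nu_s+\operatorname{div}(v_s\nu_s)=0$ in distributions. A weakly continuous solution of this equation satisfies $\mathcal W_p(\nu_0,\nu_1)\le\int_0^1\|v_s\|_{L^p(\nu_s)}ds$ (Ambrosio et al., 2008, Theorem 8.3.1). Hence $D_T\le A$. ∎

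## Appendix B. Upper Bounds for Section 3.3

The map $F$ contributes the factor $L_F$. The map $h$ changes the bounds on the shift and on $M$ by constant factors. We may therefore take $h=F=\mathrm{id}$. Convexity of the transport cost (Villani, 2009, Theorem 4.8) gives
$$\mathcal W_p^p(\mathcal L(\boldsymbol y),\mathcal L(\tilde{\boldsymbol y}))\le\mathbb E\big[D_T(\boldsymbol x,\tilde{\boldsymbol x})^p\big]. \tag{7}$$

### B.1 Langevin-type SDE

**Proof of Theorem 3.4(i).** Put $n=q/p>1$ and $j=\min\{n,p'\}$, so that $1-\theta^*=(j+mn/\ell)^{-1}$. For $\varepsilon>0$ let $A=D_T/\varepsilon$. We claim that, for all $T\ge0$,
$$A\le C(R^n/\varepsilon)^{1-\theta^*}. \tag{8}$$
If $T\le1$ or $T\ge\tau+T_0$, Proposition 3.3 gives $A\le C$. This suffices because $\varepsilon\le R^n$.

Otherwise $Re^{-mT}\ge e^{-mT_0}$. Since $1\le j\le p'$, we have $(1\wedge\varepsilon)^{1/p}\le\varepsilon^{1-1/j}$. Proposition 3.3(ii) and $j\le n$ give
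$$A^j\le C(Re^{-mT})^j/\varepsilon\le CR^ne^{-mnT}/\varepsilon .$$
Proposition 3.3(i) gives $A^{mn/\ell}\le e^{mnT}$. Multiplying these two inequalities proves (8).

By (7), (8) and Hölder's inequality,
$$\mathcal W_p^p\le C\,\mathbb E\big[\varepsilon^{p\theta^*}R^{q(1-\theta^*)}\big]\le C\rho^{p\theta^*}M^{p(1-\theta^*)} .$$

For the decay, let $c=\min\{\lambda,m,m(n-1)\}$. If $T\le\tau+T_0$, part (i) of the proposition gives $D_T\le CRe^{-mT}$. If $T\ge\tau+T_0$, part (iii) gives $D_T\le CR^{1+c/m}e^{-cT}$. In both cases $D_T\le CR^ne^{-cT}$, and (7) gives $\mathcal W_p\le CMe^{-cT}$. ∎

**Proof of Corollary 3.5.** For $\mathcal W_2$, take the geometric mean of the two bounds in Theorem 3.4(i), with weights $\theta/\theta^*$ and $1-\theta/\theta^*$.

For $\mathcal W_1$, apply parts (i), (ii) and (iii) of Proposition 3.3 with $p=1$ on $[0,1]$, $[1,\tau+T_0]$ and $[\tau+T_0,\infty)$, respectively. Each gives $D_T\le C\varepsilon Re^{-cT}$ with $c=\min\{\lambda,m\}$. Conclude by (7) and the Cauchy–Schwarz inequality. ∎

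### B.2 Linear Noise SDE

Let $\Lambda(t)=\sigma W(t)-at$, so that $\mathbb Ee^{r\Lambda(t)}=e^{ar(r-1)t}$. Write
$$\Phi(\theta)=a\theta(p\theta-1),\qquad\Psi_m(\theta)=a(p-1)-(1-\theta)m .$$
By Itô's formula, $Y=e^{-\Lambda}z$ solves the pathwise equation
$$\dot Y=e^{-\Lambda}\gamma(t,e^{\Lambda}Y). \tag{9}$$

**Proof of Theorem 3.6(i).** Drive both solutions by the same noise, and put $\varepsilon=|\boldsymbol x-\tilde{\boldsymbol x}|$ and $R=1+|\boldsymbol x|+|\tilde{\boldsymbol x}|$. Assumptions 3.1 and 3.2, applied to (9), give
$$|Y(T)-\tilde Y(T)|\le\varepsilon e^{\ell T},\qquad|Y(T)|^2\le e^{-2mT}|\boldsymbol x|^2+2b\int_0^Te^{-2m(T-t)-2\Lambda(t)}dt .$$
For integers $0\le k\le T$, let $\zeta_k=\sup_{k\le t\le(k+1)\wedge T}e^{\Lambda(k)-\Lambda(t)}\ge1$. The second inequality and its counterpart for $\tilde Y$ imply
$$|Y(T)-\tilde Y(T)|\le CR(1+T)^{1/2}\max_ke^{-m(T-k)-\Lambda(k)}\zeta_k .$$
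Let $r=p\theta$. Raise the two bounds on $|Y(T)-\tilde Y(T)|$ to the powers $r$ and $p-r$, respectively, and multiply by $e^{p\Lambda(T)}$:
$$|z(T)-\tilde z(T)|^p\le C\varepsilon^rR^{p-r}(1+T)^{p/2}e^{r\ell T}\sum_ke^{-(p-r)m(T-k)}\,e^{r\Lambda(k)}\,e^{p(\Lambda(T)-\Lambda(k))}\zeta_k^{p-r}.$$
The increments of $\Lambda$ are independent, and their supremum over a unit interval has all exponential moments. So the $k$-th summand has expectation at most $C\exp\big(pk\Phi(\theta)+p(T-k)\Psi_m(\theta)\big)$.

There are at most $1+T$ summands. They are independent of the inputs, and $\mathbb E[\varepsilon^rR^{p-r}]\le C\rho^rM^{p-r}$. Taking expectations and $p$-th roots proves the claim. ∎

## Appendix C. Optimality Proofs for Section 3.3

Fix $0<\ell_1<\ell$ and $m_1>m$, with $m_1<\ell$ if $m<\ell$. These numbers will eventually be taken close to $\ell$ and $m$. Write $z=(u,w)\in\mathbb R\times\mathbb R^{d-1}$. The first coordinate will serve as a clock, through $s(u)=-m_1^{-1}\log u$.

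### C.1 Placing an expanding system inside a dissipative drift

**Lemma C.1.** *Let $G:\mathbb R\times\mathbb R^{d-1}\to\mathbb R^{d-1}$ be $\ell_1$-Lipschitz in $w$, with $G(s,0)=0$ and $|G(s,w)-G(s',w)|\le\ell_1|w||s-s'|$. There are $\delta\in(0,1)$ and an autonomous drift $\gamma$ satisfying Assumption 3.1 such that:*

- *$\langle\gamma(z),z\rangle\le-\frac{m+m_1}2|z|^2$ everywhere;*
- *the first component of $\gamma$ is $-m_1u$ everywhere;*
- *the second component is $G(s(u),w)$ on the cone $\{u>0,\ |w|\le\delta u\}$.*

*If $m_1<\ell$, then $\gamma$ is $\ell$-Lipschitz.*

*Proof.* Take a small $\kappa\in(0,1)$. For $u>0$ and $w\ne0$, let $\chi(u,w)$ be $\kappa\log(\kappa u/|w|)$ truncated to $[0,1]$, and let $\chi=0$ for $u\le0$. Then $\chi=0$ when $|w|\ge\kappa u$, and $\chi=1$ when $0<|w|\le\delta u$, where $\delta=\kappa e^{-1/\kappa}$. Also $|w||\nabla\chi|\le2\kappa$ almost everywhere. Define
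$$\gamma(z)=-m_1z+\chi(u,w)\,\big(0,\ G(s(u),w)+m_1w\big),$$
where the last term is zero if $w=0$ or $u\le0$.

This field is continuous, and it is locally Lipschitz off the axis $\{w=0\}$. There its Jacobian is, almost everywhere,
$$\operatorname{diag}\big(-m_1,\ \chi D_wG-(1-\chi)m_1I\big)$$
plus a matrix of norm at most $2\kappa(\ell_1+m_1)+\kappa\ell_1/m_1$. The displayed matrix has norm at most $\max\{\ell_1,m_1\}$, and its quadratic form on unit vectors is at most $\ell_1$. A segment either lies in the axis or meets it at most once. The one-sided and two-sided Lipschitz bounds therefore hold globally for small $\kappa$.

Finally, $\langle\gamma(z),z\rangle\le-\big(m_1-\kappa^2(\ell_1+m_1)\big)|z|^2$, which gives the dissipativity bound for small $\kappa$. ∎

### C.2 Langevin-type SDE

**Proof of Theorem 3.4(ii).** Put $n=q/p$. We will choose points $x,\tilde x$ with $|x|=|\tilde x|\ge1$ and set $\alpha=|x|^{-q}$. The input pair equals $(x,\tilde x)$ with probability $\alpha$ and $(0,0)$ otherwise. Both $q$-th moments then equal $1$, and the shift is $\rho=\alpha^{1/p}|x-\tilde x|$.

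With $\mu^x=P_{0,T}(x,\cdot)$, the output laws are $(1-\alpha)\mu^0+\alpha\mu^x$ and $(1-\alpha)\mu^0+\alpha\mu^{\tilde x}$. Let $\mathcal W$ be their $\mathcal W_p$ distance. By Lemma A.1, uniformly in $T$,
$$\mu^0(|z|>v)\le Ce^{-\eta v^2}. \tag{10}$$

**Case 1: $q\le pp'$.** Apply Lemma C.1 with $d=2$ and $G(s,w)=\ell_1w$. Write $W=(W_0,W_1)$. By Doob's inequality, there is $B\ge1$ such that
$$\sup_{t\ge0}\Big|\sigma\int_0^te^{-\ell_1s}dW_1(s)\Big|\le B/2$$
with probability at least $0.95$. For large $T$, put
$$S=e^{\ell_1T},\qquad R=\frac{4B}\delta Se^{m_1T},\qquad x=(R,B),\qquad\tilde x=(R,-B).$$

We have $|u(t)-Re^{-m_1t}|\le2\sigma\sup_{s\le t}|W_0(s)|$. So $u\ge3BS/\delta$ on $[0,T]$ with probability tending to one. On the intersection of these two events, the paths
$$w(t)=e^{\ell_1t}\Big(\pm B+\sigma\int_0^te^{-\ell_1s}dW_1(s)\Big)$$
stay in the cone up to time $T$, and thus coincide with the solutions. For large $T$ it follows that $\mu^x(w\ge BS/2)\ge0.9$ and $\mu^{\tilde x}(w>0)\le0.1$.

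The first output law therefore gives $\{w\ge BS/2\}$ mass at least $0.9\alpha$. Since $\alpha$ is comparable to a power of $S$, (10) shows that the second gives $\{w>BS/4\}$ mass at most $0.2\alpha$. Hence
$$\mathcal W\ge(0.7\alpha)^{1/p}BS/4\ge cS\rho .$$
Since $\rho\asymp S^{-n(1+m_1/\ell_1)}\to0$, we obtain $\mathcal W\ge c\rho^{\,1-\ell_1/(nm_1+n\ell_1)}$. This exponent is below $\theta$ when $(\ell_1,m_1)$ is close to $(\ell,m)$.

**Case 2: $q>pp'$.** Here $p>1$. Fix an integer $K\ge3$, let $d=2K+1$, and write $w=(w_1,\dots,w_K)\in\mathbb C^K$. Let $W_j$ be the planar Brownian motion driving $w_j$, and write $\hat v=v/|v|$ for $v\ne0$. Below, $N$ is a large integer, and implicit constants do not depend on $N$. We call a quantity *negligible* if it decays faster than every power of $1/N$.

*Step 1: the drift.* Define
$$\psi_N(v)=N\min\{1,2|v|/N^2\}\,\hat v^N,\qquad\psi_N(0)=0 .$$
Its radial and tangential derivatives are orthogonal and have size at most $2$. So $\psi_N$ is $2$-Lipschitz.

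Choose $1$-Lipschitz functions $a_1,g_1,a_2,\dots,g_{K-1},a_K:\mathbb R\to[0,1]$ with
$$\int a_j=\frac{\log N}{\ell_1},\qquad\int g_j=\frac2{\ell_1}.$$
Their supports are intervals placed in this order in $[0,T_N]$, with unit gaps between them and at both ends. Trapezoids achieve this with $T_N=K\ell_1^{-1}\log N+O(1)$. Set
$$G^N_j(t,w)=\ell_1a_j(t)w_j+\tfrac{\ell_1}2g_{j-1}(t)\psi_N(w_{j-1}),$$
omitting the second term for $j=1$. Thus each $w_j$ in turn is multiplied by $N$, after which $N$ times its angle is written into $w_{j+1}$. Only one term is active at any time, so $G^N$ satisfies the hypotheses of Lemma C.1.

Let $R_N=N^3e^{m_1T_N}$. Restrict $N$ to a sequence so sparse that the intervals $[N^3,R_N]$ are disjoint. Apply Lemma C.1 to
$$G(s,w)=\sum_NG^N(s-s(R_N),w),$$
whose summands have disjoint supports in $s$. This gives one drift for all $N$.

Take $T=T_N$ and $x=(R_N,N,0,\dots,0)$.

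*Step 2: the trajectory.* The event $E=\{\sup_{t\le T}|\sigma W(t)|\le\sqrt N\}$ has a complement of negligible probability. Work on $E$. Then
$$u(t)=R_Ne^{-m_1t}+O(\sqrt N)\ge N^3/2,\qquad\bar t:=s(u(t))-s(R_N)=t+O(N^{-5/2}).$$
Let $w$ solve $dw=G^N(\bar t,w)\,dt+\sigma\,d(W_1,\dots,W_K)$ pathwise. Replacing $t$ by $\bar t$ changes the integrals of $a_j$ and $g_j$ by $O(N^{-2})$. It keeps their supports inside the original intervals enlarged by $1/4$ on each side. We call these disjoint enlarged intervals *phases*.

We show by induction that $w_j=N\omega_j+O(\sqrt N)$ at the start of the $a_j$ phase, where $|\omega_j|=1$. This holds for $j=1$ with $\omega_1=1$.

During the $a_j$ phase, which starts at some time $t_j$,
$$w_j(t)=e^{A(t)}\Big(w_j(t_j)+\sigma\int_{t_j}^te^{-A}dW_j\Big),\qquad\dot A=\ell_1a_j(\bar t),\quad A(t_j)=0 .$$
Since $e^{-A}$ is monotone and at most $1$, integration by parts bounds the noise term by $O(\sqrt N)$. The value at the end of the phase is therefore
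$$v_j=N^2\big(\omega_j+O(N^{-1/2})\big).$$
Afterwards $w_j$ has no drift, so $w_j=v_j+O(\sqrt N)$ until time $T$. Its angle changes by $O(N^{-3/2})$. Hence $|w_j|\ge N^2/2$ and
$$\hat w_j^N=\omega_{j+1}+O(N^{-1/2}),\qquad\text{where }\omega_{j+1}:=\hat v_j^N .$$
If $j<K$, then $w_{j+1}$ is $O(\sqrt N)$ before the $g_j$ phase, and it gains $N\omega_{j+1}+O(\sqrt N)$ during that phase. This completes the induction.

Throughout, $|w|=O(N^2)\le\delta u$. So on $E$ the path $(u,w)$ is the solution of (2). At time $T$ it satisfies
$$|w_j|=N^2(1+o(1)),\qquad\operatorname{Arg}\hat w_1=o(1),\qquad\operatorname{Arg}(\hat w_{j+1}\hat w_j^{-N})=o(1). \tag{11}$$

*Step 3: the perturbed input.* Put $S=N^{K-1}$ and $\varphi=S^{-p'}$, so that $\varphi^{1/p}=S\varphi$. Let $U$ be the orthogonal map that fixes $u$ and multiplies $w_j$ by $e^{iN^{j-1}\varphi}$. Take $\tilde x=Ux$.

The map $U$ preserves the cone and commutes with $G^N$. So on $E$, the solution from $\tilde x$ driven by the Brownian motion $UW$ is $Uz$.

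*Step 4: a coordinate along the tube.* Let $\Gamma$ be the set of points at which $|w_j|\ge N^2/2$ for all $j$ and all the arguments in (11) lie in $[-\pi/2,\pi/2]$. Define $f=0$ off $\Gamma$, and on $\Gamma$ let
$$f(z)=N^{K-1}\operatorname{Arg}\hat w_1+\sum_{j=1}^{K-1}N^{K-1-j}\operatorname{Arg}(\hat w_{j+1}\hat w_j^{-N}).$$
Then $|f|\le\pi S$. The map $U$ adds $\varphi$ to the first argument and preserves the others. By (11), on $E$ both $z(T)$ and $Uz(T)$ lie in $\Gamma$, and $f(Uz(T))-f(z(T))=S\varphi$. Consequently, for large $N$,
$$\mu^{\tilde x}(f)-\mu^x(f)\ge0.9\,S\varphi . \tag{12}$$

Suppose $z,z'\in\Gamma$ and $|z-z'|\le1$. The angles $\beta_j=\operatorname{Arg}(\hat w_j'/\hat w_j)$ satisfy $|\beta_j|\le\pi|z-z'|/N^2$. From $z$ to $z'$, the arguments in $f$ change by $\beta_1$ and $\beta_{j+1}-N\beta_j$, modulo $2\pi$. These congruences are equalities, because the changes lie in $[-\pi,\pi]$ and the stated values are $O(1/N)$. The sum telescopes, giving
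$$|f(z')-f(z)|=|\beta_K|\le|z-z'| . \tag{13}$$

*Step 5: the transport cost.* Let $(Z,\tilde Z)$ be an optimal coupling of the output laws, and let $\Gamma_0=\{|w|\le N\}$. The distance from $\Gamma_0$ to $\Gamma$ exceeds $1$. By (10), $\mathbb P(Z\in\Gamma)\le2\alpha$. By (10) and Step 4, both $Z$ and $\tilde Z$ lie in $\Gamma\cup\Gamma_0$ except on an event of negligible probability. Off that event, (13) and $|f|\le\pi S$ give
$$|f(\tilde Z)-f(Z)|\le|Z-\tilde Z|\,\mathbf 1_{Z\in\Gamma}+2\pi S|Z-\tilde Z|^p .$$
The numbers $\alpha,S,\varphi$ are comparable to powers of $N$. Taking expectations, and using (12) and Hölder's inequality, we get
$$\tfrac12\alpha S\varphi\le(2\alpha)^{1/p'}\mathcal W+2\pi S\,\mathcal W^p .$$
One of the two terms on the right is at least $\alpha S\varphi/4$. Since $\varphi^{1/p}=S\varphi$, either alternative gives $\mathcal W\ge c\alpha^{1/p}S\varphi$.

Finally,
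$$\rho\asymp\alpha^{1/p}N\varphi\asymp N^{-e_K},\qquad e_K=n\Big(3+\frac{Km_1}{\ell_1}\Big)+(K-1)p'-1 .$$
Therefore $\mathcal W\ge c\rho N^{K-2}\ge c\rho^{\,1-(K-2)/e_K}$, and $\rho\to0$ as $N\to\infty$. As $K\to\infty$, the exponent tends to $1-\ell_1/(nm_1+p'\ell_1)$. It is below $\theta$ when $K$ is large and $(\ell_1,m_1)$ is close to $(\ell,m)$. ∎

### C.3 Linear Noise SDE

**Proof of Theorem 3.6(ii).** Part (i) gives the upper bound on the limit superior.

For the lower bound, apply Lemma C.1 with $G(s,w)=\ell_1w$, and add the constant $\kappa=\sqrt{2b(m_1-m)}$ to the first component of the drift. The result lies in $\mathcal D(\ell,m,b)$, because $\kappa|z|-\frac{m_1-m}2|z|^2\le b$.

Start from $(1,0)$ and $(1,\varepsilon\boldsymbol e)$, where $\boldsymbol e$ is a unit vector and $\varepsilon\le1$. By (9), both solutions have first coordinate $e^{\Lambda(t)}A(t)$, where
$$A(t)=e^{-m_1t}+\kappa\int_0^te^{-m_1(t-s)-\Lambda(s)}ds .$$
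The first solution stays on the axis, so the distance between the output laws is at least $\|\tilde w(T)\|_p$. The second solution has $|\tilde w(T)|=\varepsilon e^{\ell_1T+\Lambda(T)}$ whenever
$$\varepsilon e^{\ell_1t}\le\delta A(t)\quad\text{for all }t\le T. \tag{14}$$

*Choice of parameters.* The function
$$\Theta(\theta,\beta)=\theta(\ell_1-\xi)+\beta\Phi(\theta)+(1-\beta)\Psi_{m_1}(\theta)$$
is convex in $\theta$ and affine in $\beta$. It has a saddle point $(\theta,\beta)\in[0,1]^2$, with value $\Theta^*=\min_\theta\max_\beta\Theta$. At this point put
$$r=p\theta,\qquad v=a(2r-1),\qquad\zeta=\partial_\theta\Theta=\ell_1-\xi+\beta v+(1-\beta)m_1 .$$
By minimality in $\theta$, we have $\theta=0$ if $\zeta>0$, and $\theta=1$ if $\zeta<0$. Thus $(1-\theta)\zeta=\zeta^+$.

*Staying in the cone.* Let $E=\{|\Lambda(t)-vt|\le T^{2/3}\text{ for all }t\le\beta T\}$. On $E$, for a constant $c_1\in(0,1)$ independent of $T$ and all $t\le T$,
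$$A(t)\ge c_1\exp\big(-v(t\wedge\beta T)-m_1(t-\beta T)^+-T^{2/3}\big).$$
For $t\le\beta T$, this follows from the first term of $A$ if $t\le1$, and from the integral over $[t-1,t]$ otherwise. For later times, use $\dot A\ge-m_1A$.

Choose $\varepsilon=c_1\delta\exp\big(-(\xi+\zeta^+)T-T^{2/3}\big)\le e^{-\xi T}$. Then (14) holds on $E$ provided that
$$-(\xi+\zeta^+)T+\ell_1t+v(t\wedge\beta T)+m_1(t-\beta T)^+\le0\quad\text{on }[0,T].$$
This function of $t$ is affine on $[0,\beta T]$ and increasing on $[\beta T,T]$. It is nonpositive at $0$, and it equals $(\zeta-\zeta^+)T\le0$ at $T$. So the condition holds.

*The moment.* By independence of increments,
$$\mathbb E|\tilde w(T)|^p\ge\varepsilon^pe^{p\ell_1T}\,e^{ap(p-1)(1-\beta)T}\,\mathbb E\big[e^{p\Lambda(\beta T)}\mathbf 1_E\big].$$
Let $\mathbb Q$ have density $e^{r\Lambda(\beta T)-ar(r-1)\beta T}$. Under $\mathbb Q$, the process $(\Lambda(t)-vt)/\sigma$ is a Brownian motion on $[0,\beta T]$, so $\mathbb Q(E)\to1$. Hence
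$$\mathbb E\big[e^{p\Lambda(\beta T)}\mathbf 1_E\big]=\exp\big(ar(r-1)\beta T+(p-r)v\beta T+o(T)\big).$$
Combining these estimates gives
$$\begin{aligned}\liminf_{T\to\infty}\frac1T\log\Omega_p(T,e^{-\xi T})&\ge\ell_1-\xi-\zeta^++\beta\Phi(\theta)+(1-\theta)\beta v+(1-\beta)a(p-1)\\&=\Theta^*+(1-\theta)\zeta-\zeta^+=\Theta^*.\end{aligned}$$
As $(\ell_1,m_1)\to(\ell,m)$, the value $\Theta^*$ tends to $\min_\theta\big(H_p(\theta)-\theta\xi\big)$. When $\ell>m$, all the drifts used are $\ell$-Lipschitz by Lemma C.1. ∎
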